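\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\Rg}{\mathbb{R}}
\newcommand{\Zg}{\mathbb{Z}}
\newcommand{\Eg}{\mathbb{E}}
\newcommand{\Pg}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vl}{V_{\rm lin}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{{\rm({\it\theenumi}\/)}}

\begin{document}

\title{About risk-preferring Gaussian filtering with several stations: the large-signal exponent is explicit for two and undecidable for three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Linear Exponential Gaussian filtering problem with a negative risk parameter is studied on a finite horizon, for stations which share a criterion but not their observations. If the signal has covariance $\sigma^2K$ with $K$ rational, the optimal value is $\sigma^{-\kappa+o(1)}$ as $\sigma\to\infty$. For two stations and any $K$, the exponent $\kappa$ is given by a matching problem, and linear filters are optimal up to a factor independent of $\sigma$. For three stations, linear filters may lose a power of $\sigma$, and no algorithm decides, given a model with integer data, whether $\kappa$ equals a given integer.
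\end{abstract}

\section{Introduction}

In linear exponential Gaussian (LEG) filtering, an estimate of a Gaussian signal is judged by the expected exponential of an accumulated quadratic loss. With one observer, the solution is a linear filter computed from Riccati equations; see Whittle \cite{whittle} and Speyer \textit{et al.} \cite{sfb} for Markov models. Kleptsyna, Le Breton and Viot treated general Gaussian signals with \textit{singular} criteria in \cite{klv1,klv3}. In \cite{klv2} they showed that, for Gauss--Markov signals and \textit{nonsingular} criteria, the LEG filter is still linear but may differ from the recursive risk-sensitive (RS) filter. In these works the risk-preferring case is the easy one, since the Riccati equations are then always solvable. The present paper shows that, with three observers, this same case contains an undecidable problem.

Time is discrete, $t=1,\dots,T$; for continuous time see Remark~\ref{rem:three}. The signal is a real centered Gaussian sequence, written as
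\begin{equation}\label{eq:signal}
X_t=l_t(\xi).
\end{equation}
Here the $l_t$ are linear forms on $\Rg^n$, and $\xi$ is a centered Gaussian vector with covariance $\sigma^2\Gamma$, where $\Gamma$ is nonsingular and $\sigma\ge1$. There are $k$ stations, and station $i$ observes
\begin{equation}\label{eq:obs}
Y^i_t=A^i_tX_t+\eps^i_t .
\end{equation}
The $A^i_t$ are real numbers, and the $\eps^i_t$ are independent standard Gaussian variables, independent of $\xi$. A \textit{filter} is a family $h=(h^i_t)$ in which $h^i_t$ is a Borel function of $Y^i_1,\dots,Y^i_t$. Thus each station remembers its own past, and no estimate influences any observation.

Given nonnegative weights $R_t$ and $Q^i_t$, put
\begin{equation}\label{eq:loss}
\LL(h)=\sum_{t=1}^T\Big[R_tX_t^2+\sum_{i=1}^kQ^i_t(X_t-h^i_t)^2\Big].
\end{equation}
Completing squares and rescaling the estimates reduces any sum of nonnegative quadratic forms in the pairs $(X_t,h^i_t)$ to this shape. The singular case is $R\equiv0$. The \textit{LEG filtering problem} is to minimize $\Eg\,\mu\exp\{\frac\mu2\LL(h)\}$. Throughout the paper $\mu<0$ is fixed, so that the optimal risk is $\mu V(\sigma)$, with
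\begin{equation}\label{eq:value}
V(\sigma)=\sup_h\,\Eg\exp\Big\{\frac\mu2\LL(h)\Big\}.
\end{equation}
We write $\Vl(\sigma)$ for the supremum over affine filters. We study the \textit{exponent}
$$
\kappa=-\lim_{\sigma\to\infty}\frac{\log V(\sigma)}{\log\sigma},
$$
all data other than $\sigma$ being fixed. Positive constants $c,C$, and those implicit in the symbol $\asymp$, may depend on these fixed data.

In the \textit{risk-neutral} version of the problem the stations decouple, and each uses its own conditional expectation. Exponential criteria for such static teams were considered by Speyer, Marcus and Krainak \cite{smk}. For $\mu>0$ the integrand is convex in $h$, and an extension \cite{ksm} of Radner's theorem \cite{radner} gives the optimality of affine rules under finiteness conditions. For $\mu<0$ convexity is lost.

Our question is whether the problem still has a linear solution, or at least an explicit one. At the level of the exponent, the answer changes between two and three stations.
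\begin{itemize}
\item For $k=2$ we have $V\asymp\Vl\asymp\sigma^{-\kappa}$, where $\kappa$ is an integer obtained from a maximum matching (Proposition~\ref{prop:two}).
\item For $k=3$ and integer data, $\kappa$ exists, but no algorithm decides whether it equals a given integer (Theorem~\ref{thm:main}). Here $n$ and $T$ are part of the input. This is the main result, and it holds for singular criteria.
\end{itemize}

The classical obstructions to solving team problems are of a different kind. Witsenhausen's example \cite{wits} relies on one action being observed by another agent. The NP-hardness result of Tsitsiklis and Athans \cite{ta} concerns arbitrary costs on finite sets. Closer to Theorem~\ref{thm:main} are the undecidability results of Li \cite{li} for network coding, and of K\"uhne and Yashfe \cite{ky} and Yashfe \cite{yashfe} for entropy functions. See also the recent preprint \cite{gnc} on the capacity of Gaussian networks. In our problem there is no encoder and nothing is transmitted, and all decisions are adapted to just three filtrations.

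Three ideas are borrowed. The use of Kharlampovich's group and its finite approximations comes from \cite{ky}. Our codes are an arithmetic version of the winning sets in the guessing games of Riis \cite{riis,gr}. Digit constructions and sumset estimates were applied to Gaussian interference channels by Etkin and Ordentlich \cite{eo}.

Section~\ref{sec:count} expresses the optimal risk, up to constants, through a counting problem on $\Zg^n$. This formula is applied in Section~\ref{sec:sol}, first to two stations and then to three. Section~\ref{sec:ex} works out a small example which separates the optimal value from that of all linear filters, including the RS filter.

\section{A counting formula for the optimal risk}\label{sec:count}

Criterion \eqref{eq:value} rewards the event that all errors are small together. The stations may therefore bet on a set of values of $\xi$, agreed in advance, on which each of them can infer what it has to estimate. We shall see that such a bet is optimal up to a constant factor.

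A set $S\subset\Rg^n$ is called a \textit{code} if
\begin{itemize}
\item $l_t$ is constant on $S$ whenever $R_t>0$;
\item whenever $Q^i_t>0$, the value $l_t(x)$ is determined, for $x\in S$, by the values $A^i_sl_s(x)$, $s\le t$.
\end{itemize}
Subsets and translates of codes are codes. Let $\alpha(N)$ be the largest cardinality of a code contained in $\{1,\dots,N\}^n$.

Another description will be useful. The \textit{list} of station $i$ is the following sequence of linear forms. First come the $l_t$ with $R_t>0$. Then, for $t=1,\dots,T$ in turn, we write $l_t$ if $A^i_t\ne0$, and after that we write $l_t$ if $Q^i_t>0$. The list ends with the $n$ coordinate forms. The positions created by a weight $R_t$ or $Q^i_t$ are \textit{charged}, and the others are \textit{free}. For $v\ne0$, let $p_i(v)$ be the first position whose form does not vanish at $v$. Directly from the definition, $S$ is a code if and only if
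\begin{equation}\label{eq:code}
p_i(x-x')\ \text{ is free for all $i$ and all distinct }x,x'\in S .
\end{equation}

Two conditions will be used:
\begin{enumerate}
\item[$(C)$] the forms $l_t$ have integer coefficients;
\item[$(C^*)$] there is $\delta>0$ such that, if $v\in\Zg^n\setminus\{0\}$ and $p_i(v)$ is charged, then the form at this position has modulus at least $\delta$ at $v$.
\end{enumerate}
Clearly $(C)$ implies $(C^*)$. A signal with covariance $\sigma^2K$, where $K$ is rational, always has a representation satisfying $(C)$. Indeed, Gaussian elimination gives $K=L\Gamma L'$ with $L$ an integer matrix and $\Gamma$ diagonal and positive.

\begin{prop}\label{prop:count}
Let $N=\lceil\sigma\rceil$. Under $(C^*)$ we have $V(\sigma)\le C\sigma^{-n}\alpha(N)$. Under $(C)$,
\begin{equation}\label{eq:count}
V(\sigma)\asymp\sigma^{-n}\alpha(N),
\end{equation}
the exponent $\kappa$ exists, and $\alpha(N)=N^{n-\kappa+o(1)}$.
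\end{prop}

\paragraph{Proof}
\textit{Upper bound.} Fix a filter $h$. Write $\xi=x+\theta$ with $x\in\Zg^n$ and $\theta\in[0,1)^n$, and let $\phi_\sigma$ be the density of $\xi$. Then
\begin{equation}\label{eq:split}
\Eg\,e^{\mu\LL/2}=\Eg_\eps\int_{[0,1)^n}\sum_{x\in\Zg^n}\phi_\sigma(x+\theta)\,e^{\mu\LL/2}\,d\theta .
\end{equation}
Freeze $\theta$ and the noises $\eps$. The penalized quantities are $X_t$ for $R_t>0$ and $X_t-h^i_t$ for $Q^i_t>0$. They now form a vector $\Delta(x)\in\Rg^d$ which depends only on $x$. For $z\in\Zg^d$ put
$$
S_z=\big\{x\in\Zg^n:\ \Delta(x)\in\delta\,(z+[0,1)^d)\big\}.
$$

We claim that $S_z$ is a code. Let $x\ne x'$ belong to $S_z$, and suppose that $p_i(x-x')$ is charged, with form $l_t$. If this position comes from $Q^i_t$, then station $i$ receives the same observations up to time $t$ at $x$ and at $x'$, so it gives the same estimate. In this case, as in the case of a position coming from $R_t$, the number $l_t(x-x')$ is a coordinate of $\Delta(x)-\Delta(x')$. Its modulus is therefore less than $\delta$, which contradicts $(C^*)$.

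Now tile $\Zg^n$ by cubes of side $N$. Each contains at most $\alpha(N)$ points of $S_z$. Since $\phi_\sigma(y)\le C\sigma^{-n}e^{-c|y|^2/\sigma^2}$ and $N\ge\sigma$, we get
$$
\sum_{x\in S_z}\phi_\sigma(x+\theta)\le\alpha(N)\sum_{j\in\Zg^n}\ \sup_{N(j+[0,1)^n)}\phi_\sigma\le C\sigma^{-n}\alpha(N).
$$
On $S_z$ we have $e^{\mu\LL/2}\le Ce^{-c|z|^2}$. Summing over $z$ in \eqref{eq:split} gives the bound, with a constant independent of $h$.

\textit{Lower bound.} Assume $(C)$. By translation, there is a code $S\subset\Zg^n\cap[-N,N]^n$ which has $\alpha(N)$ points and contains $0$. In particular $l_t=0$ on $S$ when $R_t>0$.

When $Q^i_t>0$, let station $i$ round $Y^i_s/A^i_s$ to the nearest integer, for all $s\le t$ with $A^i_s\neq0$. If these integers are the values $l_s(x)$ for some $x\in S$, the station announces $l_t(x)$, which does not depend on the choice of $x$. Otherwise it announces $0$. For a small $\eta>0$ independent of $\sigma$, the events
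$$
\Big\{\xi\in x+[0,\eta]^n,\ \max_{i,t}|\eps^i_t|\le\eta\Big\},\qquad x\in S,
$$
are disjoint, and on each of them all roundings are correct and $\LL\le C$. Each has probability at least $c\sigma^{-n}$. This proves \eqref{eq:count}.

\textit{Existence of the exponent.} Let $b\ge2$ be an integer which bounds the sum of the moduli of the coefficients of every form in the lists. Let $S\subset\{1,\dots,N\}^n$ and $S'\subset\Zg^n$ be finite codes. Take $v\in S-S$ and $v'\in S'-S'$. Every form of the lists has modulus less than $bN$ at $v$, so it vanishes at $v+bNv'$ if and only if it vanishes at both $v$ and $v'$. By \eqref{eq:code}, the points $x+bNx'$, with $x\in S$ and $x'\in S'$, form a code of cardinality $|S||S'|$.

Iterating gives $\alpha((bN)^j)\ge\alpha(N)^j$ for all $j$. As $\alpha$ is nondecreasing,
$$
\liminf_{N'\to\infty}\frac{\log\alpha(N')}{\log N'}\ge\frac{\log\alpha(N)}{\log(bN)}\qquad\text{for every }N.
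$$
Hence $\log\alpha(N)/\log N$ converges, and \eqref{eq:count} completes the proof. \qed

\begin{rem}
Under $(C)$, the exponent does not depend on $\Gamma$ or on the value of $\mu<0$. It depends on the coefficients $A^i_t,Q^i_t,R_t$ only through which of them vanish.
\end{rem}

\section{Solvability of the filtering problem with several stations}\label{sec:sol}

\subsection{The order of the optimal risk for two stations}

Let $k=2$. Consider the bipartite graph whose vertices are the free positions of the two lists. Its edges are the pairs $(p_1(v),p_2(v))$, for those $v\ne0$ in $\Rg^n$ for which both positions are free. Let $\nu$ be the size of a maximum matching.

\begin{prop}\label{prop:two}
For two stations and arbitrary real forms $l_t$,
$$
V(\sigma)\asymp\Vl(\sigma)\asymp\sigma^{-(n-\nu)} .
$$
This order is achieved by a linear filter which does not depend on $\sigma$.
\end{prop}

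\paragraph{Proof}
Choose vectors $v_1,\dots,v_\nu$ which produce the edges of a maximum matching. For each $i$ the positions $p_i(v_j)$ are distinct. A nontrivial combination $v$ of the $v_j$ is therefore nonzero, and $p_i(v)$ is the least of the $p_i(v_j)$ over the vectors which occur in it. So the span $W$ of the $v_j$ has dimension $\nu$, and it is a code by \eqref{eq:code}.

Consequently $l_t=0$ on $W$ if $R_t>0$. If $Q^i_t>0$, there are numbers $c^i_{ts}$ such that $l_t=\sum_{s\le t}c^i_{ts}A^i_sl_s$ on $W$. The filter $h^i_t=\sum_{s\le t}c^i_{ts}Y^i_s$ satisfies
$$
\LL(h)\le C\big(\mathrm{dist}(\xi,W)^2+|\eps|^2\big).
$$
Since $\Pg(\mathrm{dist}(\xi,W)\le1)\ge c\sigma^{-(n-\nu)}$, the lower bound follows.

For the upper bound, let $E_{i,p}$ be the common kernel of the first $p$ forms of list $i$, with $E_{i,0}=\Rg^n$. These subspaces form two chains. By the standard fact that two flags have a common adapted basis, $\Rg^n$ has a basis such that every $E_{i,p}$ is spanned by part of it. We pass to coordinates in this basis and keep the same forms in the lists. This changes the matrix $\Gamma$, but not $V$, the codes or the graph.

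If $E_{i,p}\ne E_{i,p-1}$, then on $E_{i,p-1}$ the $p$-th form of list $i$ is a nonzero multiple of a single coordinate, whose index we denote by $j(i,p)$. Hence $(C^*)$ holds in the new coordinates, and
\begin{equation}\label{eq:pivot}
p_i(v)=p\quad\Longrightarrow\quad\text{coordinate $j(i,p)$ of $v$ is nonzero}.
\end{equation}
By K\"onig's theorem, some set of $\nu$ vertices meets all the edges of the graph. If $x\ne x'$ belong to a code, then $(p_1(x-x'),p_2(x-x'))$ is an edge. By \eqref{eq:pivot}, $x$ and $x'$ differ in one of at most $\nu$ fixed coordinates. Thus $\alpha(N)\le N^\nu$, and Proposition~\ref{prop:count} gives $V(\sigma)\le C\sigma^{-(n-\nu)}$. \qed

\begin{rem}
\begin{enumerate}
\item Free positions $p,p'$ are joined exactly when $E_{1,p-1}\cap E_{2,p'-1}$ is contained in neither $E_{1,p}$ nor $E_{2,p'}$, because a vector space is not the union of two proper subspaces. For rational forms, $\kappa=n-\nu$ is thus computable in polynomial time.
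\item The proposition concerns the order in $\sigma$. It does not assert that linear filters are exactly optimal.
\end{enumerate}
\end{rem}

\subsection{Undecidability for three stations}

\begin{thm}\label{thm:main}
Fix $\mu<0$. Consider the models with $k=3$, arbitrary $n$ and $T$, integer forms $l_t$, $\Gamma=\Id$, $R\equiv0$ and $A^i_t,Q^i_t\in\{0,1\}$. There is no algorithm which, given such a model and an integer $\kappa_0$, decides whether $\kappa=\kappa_0$. This remains true when $\kappa_0$ is the exponent of the same model with the third station removed.
\end{thm}

The proof encodes equations between noncommuting unknowns in a filtering problem. Let $a_1,\dots,a_q$ be the unknowns, and put $a_0=1$ and $a=(a_0,\dots,a_q)$. We consider systems
\begin{equation}\label{eq:system}
a_{j_r}\,f_r(a)=f'_r(a),\qquad r=1,\dots,J,
\end{equation}
where $1\le j_r\le q$ and $f_r,f'_r$ are integer linear forms in $q+1$ variables. For $z=(z_0,\dots,z_q)$ put
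$$
P_0z=P'_0z=z,\qquad P_rz=(z_0,z_{j_r}),\qquad P'_rz=(f_r(z),f'_r(z))\quad(1\le r\le J).
$$

The model associated with \eqref{eq:system} is as follows. The vector $\xi$ consists of $m=J+3$ \textit{blocks},
$$
\xi=(U,U',Z_0,Z_1,\dots,Z_J),\qquad U,U',Z_0\in\Rg^{q+1},\quad Z_1,\dots,Z_J\in\Rg^2 .
$$
Write $Z=(Z_0,\dots,Z_J)$ and $\Sigma=(\Sigma_0,\dots,\Sigma_J)$, where
$$
\Sigma_r=Z_r+P_rU+P'_rU' .
$$
The first coordinate of a block, or of a vector $\Sigma_r$, is called its \textit{head}.

Time is divided into three consecutive periods, and only station $i$ is active in period $i$. At each date $t$ the active station either \textit{observes} $X_t$ ($A^i_t=1$, $Q^i_t=0$) or \textit{estimates} it ($A^i_t=0$, $Q^i_t=1$). All other coefficients are zero. The forms $l_t$ follow this schedule.
\begin{itemize}
\item Station 1 goes through the blocks from first to last. For each block, it observes the head and then estimates the other coordinates.
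\item Station 2 does the same, from the last block to the first.
\item Station 3 observes the heads of $\Sigma_0,\dots,\Sigma_J$, and then estimates all their other coordinates.
\end{itemize}
Thus $S$ is a code if and only if, on $S$,
\begin{enumerate}
\item[$(S_1)$] for every $j$, the first $j$ blocks are determined by their heads;
\item[$(S_2)$] for every $j$, the last $j$ blocks are determined by their heads;
\item[$(S_3)$] $\Sigma$ is determined by its $J+1$ heads.
\end{enumerate}
By $(S_1)$ we have $\alpha(N)\le N^m$, so $\kappa\ge n-m$. Without station 3 equality holds, as one sees by letting the heads vary and fixing the other coordinates.

Call \eqref{eq:system} \textit{almost solvable} if, for every $\eta>0$, there are $d\ge1$ and integer $d\times d$ matrices $a_1,\dots,a_q$ with the following property: with $a_0=\Id$, at least $(1-\eta)d$ canonical basis vectors are annihilated by all the matrices $a_{j_r}f_r(a)-f'_r(a)$.

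\begin{prop}\label{prop:ring}
For the model associated with \eqref{eq:system}:
\begin{enumerate}
\item if the system is almost solvable, then $\kappa=n-m$;
\item if $\kappa=n-m$, then the system has a solution in some nonzero ring with identity.
\end{enumerate}
\end{prop}

\paragraph{Proof of (\textit{i})}
Fix $\eta$ and corresponding matrices. Call a coordinate of $\Zg^d$ \textit{good} if its basis vector is annihilated as in the definition. For integers $b,\ell\ge2$ and $v\in\Zg^d$, put
$$
\langle v\rangle=\sum_{j=1}^dv_j(b\ell)^{j-1},\qquad
\Psi(v)=\big(\langle a_0v\rangle,\dots,\langle a_qv\rangle\big).
$$
Both maps are additive, and the first is injective on the vectors whose entries have modulus less than $b\ell/2$. Let $S$ consist of the points
$$
U=\Psi(v),\qquad U'=\Psi(v'),\qquad Z_r=P_r\Psi(v^{(r)})\quad(0\le r\le J),
$$
where $v,v',v^{(0)},\dots,v^{(J)}$ range over $\{0,\dots,\ell-1\}^d$ and $v'$ is supported on the good coordinates.

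For $r\ge1$ we have $f'_r(a)v'=a_{j_r}f_r(a)v'$, whence $P'_r\Psi(v')=P_r\Psi(f_r(a)v')$. The last identity also holds for $r=0$ if we set $f_0(a)=\Id$. Therefore
$$
\Sigma_r=P_r\Psi(w^{(r)}),\qquad w^{(r)}=v^{(r)}+v+f_r(a)v' .
$$
Choose $b$, independently of $\ell$, so large that all entries of $v,v',v^{(r)},w^{(r)}$ have modulus less than $b\ell/2$. The head of $P_r\Psi(w)$ is $\langle w\rangle$. So each block, and each $\Sigma_r$, is determined by its own head, and $S$ is a code.

This code has at least $\ell^{d(m-\eta)}$ points and lies in a cube of side $O(\ell^d)$. Letting $\ell\to\infty$ and using Proposition~\ref{prop:count}, we get $n-\kappa\ge m-\eta$. Since $\eta$ is arbitrary, $\kappa=n-m$. \qed

\medskip
For the second part we need three results on finite nonempty subsets of an abelian group; see \cite[Chapters 2 and 6]{tv}. We write $jG$ for the $j$-fold sumset of $G$. We write $\mathcal E(\mathcal A,\mathcal B)$ for the number of solutions of $x+y=x'+y'$ with $x,x'\in\mathcal A$ and $y,y'\in\mathcal B$.
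\begin{itemize}
\item \textit{Balog--Szemer\'edi--Gowers theorem.} If $\mathcal E(\mathcal A,\mathcal A)\ge|\mathcal A|^3/\lambda$ with $\lambda\ge2$, there is $G\subset\mathcal A$ with $|G|\ge\lambda^{-C}|\mathcal A|$ and $|G+G|\le\lambda^C|G|$, where $C$ is an absolute constant.
\item \textit{Pl\"unnecke--Ruzsa inequality.} If $|G+G|\le\lambda|G|$, then $|jG-jG|\le\lambda^{2j}|G|$ for all $j\ge1$.
\item \textit{Ruzsa's covering lemma.} For any $\mathcal A,\mathcal B$ there is $F\subset\mathcal A$ with $|F|\le|\mathcal A+\mathcal B|/|\mathcal B|$ and $\mathcal A\subset F+\mathcal B-\mathcal B$.
\end{itemize}

\paragraph{Proof of (\textit{ii})}
We shall extract from a nearly optimal code an approximate group $D\subset\Zg^{q+1}$ such that $P'_rD$ is essentially contained in $P_rD$. In a suitable quotient, $D$ becomes the graph of an exact solution of \eqref{eq:system}.

All sets below depend on $N$, and $o(1)$ refers to $N\to\infty$. A code $S\subset\{1,\dots,N\}^n$ is \textit{large} if $|S|\ge N^{m-o(1)}$. Large codes exist by the hypothesis and Proposition~\ref{prop:count}. To \textit{refine} $S$ is to replace it by a subset of relative size at least $N^{-o(1)}$, which is again a large code. The number of refinements will not depend on $N$.

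In Steps 1--3, the symbols $U,U',Z_r,\Sigma_r$ refer to a point drawn uniformly from the current code. Entropy $H$ and mutual information $I$ are taken in base $N$, and $\approx$ means equality up to $o(1)$.

\medskip\noindent\textit{Step 1: estimates valid for every large code.}
The $m$ heads determine the point, and each has entropy at most $1$. Hence any $j$ of them have joint entropy $\approx j$. By $(S_1)$ and $(S_2)$, the first $j$ blocks have entropy at most $j$, and the last $m-j+1$ blocks have entropy at most $m-j+1$. By submodularity, the entropy of block $j$ is at most
$$
j+(m-j+1)-\log_N|S|\approx1 .
$$
Consequently any $j$ blocks have joint entropy $\approx j$, and each block has entropy $\approx0$ given its head.

By $(S_3)$, $\Sigma$ takes $O(N^{J+1})$ values. On the other hand,
$$
H(\Sigma\,|\,U,U')=H(Z\,|\,U,U')\approx J+1 .
$$
Hence $I(\Sigma;U,U')\approx0$, and for every $r$,
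$$
H(\Sigma_r)\approx H(\Sigma_r\,|\,U,U')=H(Z_r\,|\,U,U')\approx1 .
$$
Put $B_r=Z_r+P'_rU'$. Since $P_rU$ contains the head of $U$,
$$
H(\Sigma_r\,|\,B_r)\ge H(P_rU\,|\,Z_r,U')\ge1-o(1).
$$
It follows that
\begin{equation}\label{eq:absorb}
I(\Sigma_r;B_r)\approx0\qquad(0\le r\le J).
\end{equation}
Moreover $H(U+Z_0\,|\,U')=H(\Sigma_0\,|\,U')$, so that
\begin{equation}\label{eq:smallsum}
H(U+Z_0)\le H(\Sigma_0)+I(U,Z_0;U')\le1+o(1).
\end{equation}

\medskip\noindent\textit{Step 2: an approximate group.}
The most likely value of a variable of entropy $H$ has probability at least $N^{-H}$. By Step 1 and Jensen's inequality, $U$ equals its most likely value given its head with probability at least $N^{-o(1)}$. So we can refine $S$ to make $U$ a function of its head, and then do the same for $Z_0$. Each of these two variables now takes at most $N$ values.

Next, delete the points at which $U$ takes a value of probability less than $1/(2N)$. This removes at most half of $S$. Let $\mathcal U$ and $\mathcal Z$ be the resulting ranges of $U$ and $Z_0$. Every element of $\mathcal U$ has probability at least $1/(2N)$.

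Take two copies of $(U,Z_0)$ which have the same sum $U+Z_0$ and are independent given this sum. By Step 1 and \eqref{eq:smallsum}, their joint entropy is
$$
2H(U,Z_0)-H(U+Z_0)\ge3-o(1).
$$
Hence $\mathcal E(\mathcal U,\mathcal Z)\ge N^{3-o(1)}$. The Cauchy--Schwarz inequality gives
$$
\mathcal E(\mathcal U,\mathcal Z)^2\le\mathcal E(\mathcal U,\mathcal U)\,\mathcal E(\mathcal Z,\mathcal Z)\le N^3\,\mathcal E(\mathcal U,\mathcal U).
$$
So $\mathcal E(\mathcal U,\mathcal U)\ge N^{3-o(1)}$, and in particular $|\mathcal U|=N^{1-o(1)}$. The first two results quoted above provide $G\subset\mathcal U$ such that, with $D=G-G$,
\begin{equation}\label{eq:G}
|G|\ge N^{1-o(1)},\qquad|jD|\le N^{1+o(1)}\quad\text{for every fixed }j .
\end{equation}
Distinct points of $G$ have distinct heads. Since $\Pg(U\in G)\ge|G|/(2N)$, we can refine $S$ so that $U\in G$ everywhere.

\medskip\noindent\textit{Step 3: approximate invariance.}
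Fix $r$. Draw a second uniform point of $S$, marked by a tilde, which has the same $\Sigma_r$ as the first and is independent of it given $\Sigma_r$. Then
$$
B_r-\widetilde B_r=P_r(\widetilde U-U)\in P_rD ,
$$
while $I(B_r;\widetilde B_r)\le I(B_r;\Sigma_r)\approx0$ by \eqref{eq:absorb}.

By the data processing inequality for relative entropy, an event which is sure under the joint law of $(B_r,\widetilde B_r)$ has probability at least $N^{-I(B_r;\widetilde B_r)}$ under the product of the marginals. Hence there is a vector $b_r$ such that
$$
\Pg(B_r\in b_r+P_rD)\ge N^{-o(1)} .
$$
Refine $S$ to this event. Step 1 applies to the refined code, so we can do this for $r=0,\dots,J$ in turn. At the end,
\begin{equation}\label{eq:cosets}
Z_r+P'_rU'\in b_r+P_rD\qquad\text{on $S$, for all }r .
\end{equation}

As $H(U'\,|\,Z)\approx1$, some value of $Z$ is compatible with a set $G'$ of at least $N^{1-o(1)}$ values of $U'$. Since $D=-D$, \eqref{eq:cosets} gives
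$$
P'_r(G'-G')\subset P_r(2D).
$$
For $r=0$, \eqref{eq:cosets} also shows that $G'$ lies in a translate of $D$. Thus $|D+G'|\le|2D|\le N^{o(1)}|G'|$. By the covering lemma, $D\subset F+G'-G'$ for some $F\subset D$ with $|F|=N^{o(1)}$. We conclude that
\begin{equation}\label{eq:invariance}
P'_rD\subset P_r(2D)+P'_rF\qquad(1\le r\le J).
\end{equation}

\medskip\noindent\textit{Step 4: passage to an exact solution.}
Consider the additive group of sequences $(\varphi_N)$ of maps $\varphi_N:\{1,\dots,N\}\to\Zg$ with $\max|\varphi_N|=O(N)$. Those for which $\varphi_N$ takes only $N^{o(1)}$ distinct values form a subgroup. Let $M$ be the quotient group. The identity maps show that $M\ne0$.

Let $\mathcal G\subset M^{q+1}$ consist of the classes of sequences of maps with values in $jD$, for some $j$ independent of $N$. This is a subgroup. We claim that the projection $\mathcal G\to M$ onto the head is bijective.

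To prove injectivity, let $\mathcal A\subset jD$ be a set of points with a common head. The heads of $G$ are distinct, so
$$
|\mathcal A||G|=|\mathcal A+G|\le|(j+1)D| .
$$
By \eqref{eq:G}, $|\mathcal A|\le N^{o(1)}$, uniformly in the common head. Therefore a map into $jD$ whose head takes $N^{o(1)}$ values itself takes $N^{o(1)}$ values, and its class is zero.

To prove surjectivity, let $\mathcal A$ be the range of a given $\varphi_N$, and let $G_0$ be the set of heads of $G$. We have $|\mathcal A+G_0|=O(N)$ and $|G_0|\ge N^{1-o(1)}$. By the covering lemma, $\mathcal A\subset F'+G_0-G_0$ for some $F'\subset\mathcal A$ with $|F'|=N^{o(1)}$. So $\varphi_N$ is the head of a map into $D$, plus a map into $F'$. The class of the latter is zero, and the claim is proved.

It follows that there are endomorphisms $a_1,\dots,a_q$ of $M$ such that
$$
\mathcal G=\{(y,a_1y,\dots,a_qy):\ y\in M\}.
$$
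By \eqref{eq:invariance}, $P'_r(jD)\subset P_r(2jD)+P'_r(jF)$. The last set consists of $N^{o(1)}$ points of size $O(N)$, so $P'_r\mathcal G\subset P_r\mathcal G$. In other words, for every $y\in M$ there is $y'\in M$ such that
$$
\big(f_r(a)y,\ f'_r(a)y\big)=\big(y',\ a_{j_r}y'\big).
$$
Thus \eqref{eq:system} holds in the nonzero ring $\mathrm{End}(M)$. \qed

\paragraph{Proof of Theorem \ref{thm:main}}
Kharlampovich \cite{kh} constructed a finitely presented solvable group $\mathfrak K$ whose word problem is undecidable. Fix a finite presentation in which the set of letters is closed under formal inversion and all the words $ss^{-1}$ are among the relators.

Introduce one unknown $a_s$ for each letter $s$, and three more unknowns $\pi_1,\pi_2,\pi_3$. For a word $w$, let $a_w$ be the corresponding product of unknowns. To a given word $w$ we associate the equations
\begin{equation}\label{eq:word}
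a_\rho=1\quad\text{for every relator }\rho,\qquad\sum_{j=1}^3\pi_j(1-a_w)\pi_j=1 .
\end{equation}
They are put in the form \eqref{eq:system} by naming each intermediate result of the left-hand sides with a new unknown. A linear combination is defined by an equation $a_ja_0=f'(a)$, and a product by an equation $a_ja_{j'}=a_{j''}$. Each final requirement reads $a_ja_0=a_0$. The associated model is computable from $w$.

Suppose that $w=1$ in $\mathfrak K$. A solution of \eqref{eq:word} in a ring defines a homomorphism from $\mathfrak K$ to the units of that ring. So $a_w=1$, and the last equation becomes $0=1$. By Proposition~\ref{prop:ring}(\textit{ii}), $\kappa>n-m$.

Suppose that $w\ne1$ in $\mathfrak K$. Let $E\subset\mathfrak K$ be the finite set represented by the suffixes of $w$ and of the relators. Solvable groups are amenable. By F\o lner's criterion, for every $\eta>0$ there is a finite nonempty set $\Phi\subset\mathfrak K$ such that $E\gamma\subset\Phi$ for at least $(1-\eta)|\Phi|$ elements $\gamma\in\Phi$. Call these elements good. On $\Zg^\Phi$, with basis $(e_\gamma)$, put $a_se_\gamma=e_{s\gamma}$ if $s\gamma\in\Phi$, and $a_se_\gamma=0$ otherwise. For good $\gamma$ we have $a_\rho e_\gamma=e_\gamma$ and $a_we_\gamma=e_{w\gamma}$.

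The permutation $\gamma\mapsto w\gamma$ of $\mathfrak K$ has no fixed point. Working orbit by orbit, we can color $\mathfrak K$ with three colors so that $\gamma$ and $w\gamma$ always have different colors. Let $\pi_j$ be the coordinate projection on the elements of color $j$. If $\gamma$ is good and has color $j_0$, then
$$
\sum_{j=1}^3\pi_j(1-a_w)\pi_je_\gamma=\pi_{j_0}(e_\gamma-e_{w\gamma})=e_\gamma .
$$
Give the intermediate unknowns the values prescribed by their defining equations. Then all the equations hold on the good basis vectors, so the system is almost solvable. By Proposition~\ref{prop:ring}(\textit{i}), $\kappa=n-m$.

Hence $\kappa=n-m$ if and only if $w\ne1$. Since $n-m$ is the exponent without the third station, both assertions of the theorem follow. \qed

\begin{rem}\label{rem:three}
\begin{enumerate}
\item The three stations work in consecutive periods. They may therefore be viewed as a single LEG filter whose memory is erased twice. A filter whose memory is erased once is covered by Proposition~\ref{prop:two}.

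\item The same models can be written in continuous time. Let $\psi$ be continuous and supported in $[0,\frac12]$, with $\int\psi^2=1$. Put
$$
X(s)=\sum_t\psi(s-t)X_t,\qquad dY^i(s)=A^i(s)X(s)\,ds+dW^i(s),
$$
with independent Brownian motions $W^i$, independent of $X$. Use the loss $\sum_i\int_0^{T+1}Q^i(s)(X(s)-h^i(s))^2ds$. Here $A^i(\cdot)$ and $Q^i(\cdot)\ge0$ are continuous and equal to $A^i_t$ and $Q^i_t$ on $[t,t+\frac12]$.

The integrals $\int\psi(s-t)\,dY^i(s)$ reproduce \eqref{eq:obs}. The remaining part of the observations is independent noise, which can be frozen. By the Cauchy--Schwarz inequality, the discrete estimates $\int\psi(s-t)h^i(s)\,ds$ have a loss no larger than the continuous one. Conversely, as $A^i_tQ^i_t=0$, the filter built in the proof of Proposition~\ref{prop:count} uses only strictly past observations. So it is realized, with the same loss, by $h^i(s)=\sum_{t:\,Q^i_t>0}\psi(s-t)h^i_t$. The exponent is unchanged, and undecidability holds for scalar continuous Gaussian signals observed in white noise.

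\item Theorem~\ref{thm:main} concerns the exact value of $\kappa$. It does not exclude approximating $\kappa$, or evaluating $V(\sigma)$ numerically for a given $\sigma$.
\end{enumerate}
\end{rem}

\section{Discrepancy between linear and nonlinear filters: an example}\label{sec:ex}

Three stations already behave differently from two when $n=3$. Take $\Gamma=\Id$ and $R\equiv0$, and read indices modulo $3$. For $i=1,2,3$ in turn, station $i$ observes
$$
Y^i=\xi_i+\xi_{i+1}+\eps^i
$$
and then estimates $\xi_i$, so that $\LL=\sum_i(\xi_i-h^i)^2$. We show that, for every $\mu<0$,
\begin{equation}\label{eq:example}
V(\sigma)\asymp\sigma^{-3/2},\qquad\Vl(\sigma)\asymp\sigma^{-2}.
\end{equation}

On a code, $x_i+x_{i+1}$ determines the pair $(x_i,x_{i+1})$. Each of the three planar projections of a code $S\subset\{1,\dots,N\}^3$ thus has at most $2N$ points. By the Loomis--Whitney inequality, $|S|^2\le(2N)^3$. Conversely, consider the points
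$$
x=\big(u,\ 2\ell v,\ (1+2\ell)w\big),\qquad u,v,w\in\{0,\dots,\ell-1\}.
$$
In base $2\ell$, the three sums $x_i+x_{i+1}$ have the digits $(u,v)$, $(w,v+w)$ and $(u+w,w)$. Each sum determines its two terms. So we have a code of $\ell^3$ points in a cube of side $2\ell^2$. Hence $\alpha(N)\asymp N^{3/2}$, and \eqref{eq:count} gives the first part of \eqref{eq:example}.

For an affine filter, let $c_i$ be the coefficient of $Y^i$ in $h^i$. The vector of errors is $\Theta\xi+\zeta$, where $\zeta$ is independent of $\xi$ and
$$
\Theta=\begin{pmatrix}1-c_1&-c_1&0\\0&1-c_2&-c_2\\-c_3&0&1-c_3\end{pmatrix}.
$$
Up to sign, the products $c_ic_j$ and $(1-c_i)(1-c_j)$, $i\ne j$, are all $2\times2$ minors of $\Theta$. Two of the $c_i$ are at least $\frac12$, or two are at most $\frac12$. So one of these minors has modulus at least $\frac14$. The two corresponding errors have a joint density bounded by $4/(2\pi\sigma^2)$, which yields
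$$
\Vl(\sigma)\le\frac{4}{|\mu|\,\sigma^2}\,.
$$
The filter $h^1=Y^1$, $h^2=h^3=0$ has the errors $-\xi_2-\eps^1$, $\xi_2$ and $\xi_3$, and achieves this order. This proves \eqref{eq:example}.

Finally, the RS recursion of \cite{klv2} reads here
$$
\widehat h^i=\argmin_{g=g(Y^i)}\ \Eg\Big[\mu\exp\Big\{\frac\mu2(\xi_i-g)^2+\frac\mu2\sum_{j<i}(\xi_j-\widehat h^j)^2\Big\}\ \Big|\ Y^i\Big].
$$
If the earlier estimates are linear, weighting by the exponential of their loss gives a centered Gaussian law. The minimizer is the conditional mean of $\xi_i$ given $Y^i$ under that law. By induction the RS filter is linear, so its value is $O(\sigma^{-2})$. The criterion of this example is singular, which for one station makes the LEG and RS filters coincide \cite{klv1,klv3}. With three stations, the RS filter falls short of the optimal value by a factor of order at least $\sqrt\sigma$.

\end{document}
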